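# An exponential lower bound for testing optimality of perfect matchings with flow and Leontief programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bipartite graph, a single network flow problem decides whether a given perfect matching has maximum weight. For general graphs on $n$ nodes, Eisenbrand and Ventura decide this with a compact linear program made of $n/2$ coupled flows. We show that the coupling cannot be removed. Consider a linear program whose constraints depend only on a perfect matching $M$ of $K_n$, whose objective is linear in the edge weights, and which is bounded exactly when $M$ is optimal. Suppose that, apart from variable bounds and at most $\varepsilon n$ arbitrary side constraints, all its columns have at most two nonzero entries, or all have at most one positive entry. Then, for an absolute constant $\varepsilon>0$ and large $n$, its size is at least $2^{\varepsilon n}$. Hence the optimality test has no linear reduction of subexponential size to the corresponding test for bipartite matching, matroid intersection or submodular flows. The proof also gives an exponential bound for $(\min,+)$ dynamic programs that compute shortest paths in undirected graphs without negative cycles.

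**Keywords:** Matching, extended formulation, network flow, dynamic programming.

## 1. Introduction

Let $G=(V,E)$ be a graph on $n$ nodes with edge weights $c\in\mathbb R^E$. The maximum weight perfect matching problem asks for a heaviest set of edges that covers every node exactly once. Write $\chi^F$ for the characteristic vector of $F\subseteq E$, write $x(F)=\sum_{e\in F}x_e$, and let $\delta(U)$ be the set of edges with exactly one end in $U$. By a theorem of Edmonds [3], the convex hull $P(G)$ of the perfect matchings is the solution set of

$$
x\ge 0,\qquad x(\delta(v))=1\quad(v\in V),\qquad x(\delta(U))\ge 1\quad(U\subseteq V,\ |U|\text{ odd}).\tag{1}
$$

Rothvoss [12] proved that every polyhedron projecting onto $P(K_n)$ has $2^{\Omega(n)}$ facets. Near a single vertex the polytope is much simpler. Eisenbrand and Ventura [4] showed that the constraints of (1) which are active at a perfect matching $M$ have a formulation of polynomial size. This gives a compact linear program that is bounded exactly when $M$ is optimal. Barahona [2] had earlier obtained compact programs for augmentation from Seymour's description of the cone of cycles [14]. Walter and Weltge [15] gave a second proof of the result of [4] and showed that it fails for the odd cut polyhedron.

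The program of [4] contains one flow for each edge of $M$, and these flows are tied together by common capacity variables. For bipartite graphs no such construction is needed, since $M$ is optimal exactly when one residual network has no negative cycle. We ask whether some larger network, depending on $M$, can play this role in general graphs. More generously, one may allow a network with gains, a dynamic program or a Markov decision process, together with some side constraints.

Known lower bounds do not answer this question. Bounds for arbitrary extended formulations cannot do so, because of [4]. For restricted formulations, the closest work is that of Fiorini and Pashkovich [5], who proved exponential bounds for representations of perfect matching polytopes by uncapacitated flows. Jerrum and Snir [9] proved an exponential bound for $(\min,+)$ programs that solve the assignment problem. Both results already hold for bipartite graphs, where the optimality test is a small network.

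We call a feasible linear program

$$
\max\{\,c^T\Pi y \mid Ay=b,\ By=b',\ 0\le y\le \bar y\,\}\tag{2}
$$

an *optimality test* for $M$ if, for every $c\in\mathbb R^E$, it is bounded exactly when $M$ has maximum weight. The data $\Pi,A,B,b,b',\bar y$ are real and do not depend on $c$, and entries of $\bar y$ may be infinite. The rows of $B$ are the *side constraints*. The *size* of (2) is the larger of the two dimensions of $A$. We say that $A$ is of *flow type* if one of the following holds:

* Every column has at most two nonzero entries. This covers ordinary, generalized and bidirected flows.
* Every column has at most one positive entry. These Leontief systems cover Markov decision processes and the dynamic programming formulations of Martin, Rardin and Campbell [11].

We prove that, for large $n$, an optimality test in $K_n$ with $A$ of flow type and at most $\varepsilon n$ side constraints has size at least $2^{\varepsilon n}$. No assumption of acyclicity, integrality or symmetry is made. A network of size $2^{O(n)}$ does suffice, so the exponent has the right order.

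The proof splits solutions into balanced parts, a standard idea for monotone circuits (see [9, 10]). It then counts sign patterns of linear forms, as in Alon, Frankl and Rödl [1]. The step specific to matchings is to show that the signs of the active odd cut constraints, evaluated on one part of a typical long alternating cycle, determine linearly many independent choices in that cycle.

## 2. A lower bound for the active constraints

Throughout, $n\ge 8$ is even, $M$ is a perfect matching of $K_n=(V,E)$, and $v'$ is the node matched to $v$. Call $U\subseteq V$ *tight* if $\delta(U)$ contains exactly one edge $m$ of $M$. For such a set put

$$
\rho_U(x)=x(\delta(U)\setminus M)-x_m .
$$

Singletons are tight, and we write $\rho_v$ for $\rho_{\{v\}}$. Define

$$
K^+=\{x\ge 0\mid \rho_U(x)\ge 0\text{ for all tight }U\},\qquad
K=\{x\in K^+\mid \rho_v(x)=0\text{ for all }v\}.
$$

The cone $K$ arises from the polyhedron of the active constraints by translating $\chi^M$ to the origin and reversing the signs of the coordinates in $M$. It is therefore generated by the vectors $\chi^C$ of the $M$-alternating cycles $C$. The larger cone $K^+$ contains $\chi^C$ for every cycle $C$ of $K_n$, because a cycle cannot meet a cut in exactly one edge.

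We use the following alternating cycles. Let $\ell=\lfloor n/4\rfloor$. A *sequence* is a tuple $a=(a_1,\dots,a_\ell)$ of nodes from $\ell$ different edges of $M$. Its cycle $C(a)$ visits $a_1,a_1',a_2,a_2',\dots,a_\ell,a_\ell'$ in this order. It has the edges

$$
m_i=\{a_i,a_i'\},\qquad f_i=\{a_i',a_{i+1}\}\qquad(i=1,\dots,\ell),
$$

with indices taken modulo $\ell$. All probabilities refer to a uniformly random sequence. Since $\ell\le|M|/2$, we have

$$
\Pr[F\subseteq C(a)]\le 2^{-|F|}\qquad\text{for every }F\subseteq M.\tag{3}
$$

Only one property of the matrix $A$ will matter. Let $w$ span an extreme ray of $\{y\ge0\mid Ay=0\}$. Let $J$ be its support, and let $R$ be the set of rows with a nonzero entry in some column of $J$. The *excess* of $A$ is the least integer $\kappa\ge0$ such that $|R|\le|J|+\kappa$ for every extreme ray.

**Observation 2.1.** *A matrix of flow type has excess $0$.*

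*Proof.* Since $Aw=0$ and $w$ is positive on $J$, every row of $R$ has both a positive and a negative entry in the columns $J$. If each column has at most two nonzero entries, counting these entries gives $2|R|\le2|J|$. If each column has at most one positive entry, counting positive entries gives $|R|\le|J|$. ∎

For the rest of this section, $A$ is any real matrix with at most $N$ rows, at most $N$ columns and excess $\kappa$. The matrix $B$ has $r$ rows. We put

$$
H=\begin{pmatrix}A\\B\end{pmatrix},\qquad L=\{y\ge0\mid Hy=0\},
$$

and we assume that $\Pi$ is a matrix with $\Pi L\subseteq K^+$.

By Farkas' lemma, a linear form that is nonnegative on $L$ is the sum of a nonnegative row vector and a linear combination of the rows of $H$. We first apply this to each row of $\Pi$. Without changing the map $\Pi$ on $L$, we may thus assume that all entries of $\Pi$ are nonnegative. We then apply it to the forms $\rho_U\Pi$. For every tight $U$ we fix a vector $\lambda_U$ with

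$$
\rho_U\Pi-\lambda_U^TH\ge0 .\tag{4}
$$

**Observation 2.2.** *Let $y\in L$ satisfy $\Pi y=\chi^C$, and let $u$ be a real vector with $\operatorname{supp}u\subseteq\operatorname{supp}y$. Then $\Pi u$ vanishes outside $C$. Moreover, every tight $U$ with $\rho_U(\chi^C)=0$ satisfies*

$$
\rho_U(\Pi u)=\lambda_U^THu .
$$

*Proof.* As $\Pi\ge0$, the columns of $\Pi$ indexed by $\operatorname{supp}y$ vanish outside $C$. The nonnegative vector in (4) has product zero with $y$. It therefore vanishes on $\operatorname{supp}y$ and has product zero with $u$. ∎

Call a sequence $a$ *represented* if $\chi^{C(a)}\in\Pi L$. For each such $a$ fix $y(a)\in L$ with $\Pi y(a)=\chi^{C(a)}$. The *profile* of a vector $u$ supported in $\operatorname{supp}y(a)$ is

$$
\gamma=\big((\Pi u)_{m_1},\dots,(\Pi u)_{m_\ell}\big).
$$

A profile is *balanced* if no value occurs in more than $2\ell/3$ of its positions.

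We look for a vector $u$ with a balanced profile such that $Au$ has a short description. In an ordinary network one can think of $u$ as a path, for which $Au$ records only the two ends. In general, let $\mathcal D$ consist of the zero vector, the unit vectors indexed by the rows of $A$, and all vectors obtained from a column of $A$ by replacing an initial segment, possibly empty, by zeros. Then $|\mathcal D|\le 3N^2$. Call $u$ *short* if $Au$ lies in the span of at most $\kappa+2$ members of $\mathcal D$.

**Lemma 2.3.** *For every represented sequence $a$, one of the following holds.*

1. *Some column of $\Pi$ is supported in $C(a)$ and is nonzero on more than $2\ell/3$ edges of $M$.*
2. *Some short vector supported in $\operatorname{supp}y(a)$ has a balanced profile.*

*Proof.* Suppose that both statements fail. Put $y=y(a)$, and consider only vectors supported in $\operatorname{supp}y$. The profile of each short vector $u$ takes a unique value $\mu(u)$ in more than $2\ell/3$ positions. Clearly $\mu(\tau u)=\tau\mu(u)$ for real $\tau$. Three sets of more than $2\ell/3$ positions have a common element, so

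$$
\mu(u+v)=\mu(u)+\mu(v)\qquad\text{whenever $u$, $v$ and $u+v$ are short.}\tag{5}
$$

Each unit vector $\mathbf e_j$ with $j\in\operatorname{supp}y$ is short, and $\mu(\mathbf e_j)=0$ because the first statement fails.

All vectors in the kernel of $A$ are short, and $\mu(y)=1$. Decompose $y$ into extreme rays of $\{y\ge0\mid Ay=0\}$. By (5), one summand $w$ has $\mu(w)\ne0$. Let $J$ and $R$ be its sets of columns and rows, as in the definition of the excess.

The columns $J$ have rank $|J|-1\ge|R|-\kappa-1$. Hence there is a set $R_0\subseteq R$ of at most $\kappa+1$ rows such that these columns, together with the coordinate subspace $\mathbb R^{R_0}$, span $\mathbb R^R$. For each $i\in R$ choose $u^i$ supported in $J$ with

$$
Au^i-\mathbf e_i\in\mathbb R^{R_0}.
$$

The vectors $u^i$ are short. For $j\in J$ put

$$
v^j=\mathbf e_j-\sum_{i\in R}A_{ij}u^i .
$$

Subtract the terms in increasing order of $i$. At every stage, the image under $A$ is column $j$ with an initial segment replaced by zeros, plus a vector of $\mathbb R^{R_0}$. Thus all intermediate vectors are short, and (5) gives

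$$
\mu(v^j)=-\sum_{i\in R}A_{ij}\,\mu(u^i).
$$

Since $Av^j\in\mathbb R^{R_0}$, all linear combinations of the $v^j$ are short. Moreover, $Aw=0$ implies $w=\sum_{j\in J}w_jv^j$. Applying (5) again, we obtain

$$
\mu(w)=-\sum_{i\in R}(Aw)_i\,\mu(u^i)=0,
$$

a contradiction. ∎

Put $\Phi(d)=\sum_{0\le i\le d}\binom ni$. We use two standard estimates. First, $\Phi(\alpha n)\le2^{h(\alpha)n}$ for $0<\alpha\le1/2$, where $h$ is the binary entropy function. Second, $k\le n$ hyperplanes cut a space of dimension at most $d$ into at most $\Phi(d)$ open cells.

**Proposition 2.4.** *If $\Pi L\subseteq K^+$, then the fraction of represented sequences is at most*

$$
5\,(3N^2)^{\kappa+2}\,\Phi(\kappa+r+2)\,2^{-n/2000}.
$$

*Proof.* Put $d=\kappa+r+2$, $\Lambda=(3N^2)^{\kappa+2}\Phi(d)$ and $\alpha=1/1000$. Let $\mathcal Z$ be the family of subspaces $W\times\mathbb R^r$, where $W$ is spanned by at most $\kappa+2$ members of $\mathcal D$. It has at most $(3N^2)^{\kappa+2}$ members, each of dimension at most $d$.

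By (3), the first alternative of Lemma 2.3 has probability at most

$$
N2^{-2\ell/3}\le\Lambda 2^{-n/2000}.\tag{6}
$$

For every other represented sequence $a$, fix a vector $u$ as in the second alternative. Let $\gamma$ be its profile, put $g=\Pi u$ and $z=Hu$, and fix $Z\in\mathcal Z$ with $z\in Z$. An alternating cycle satisfies $\rho_v(\chi^{C(a)})=0$ for every node $v$. So Observation 2.2 gives two descriptions of the set

$$
D=\{v\in V\mid\rho_v(g)\ne0\}=\{v\in V\mid\lambda_v^Tz\ne0\}.
$$

The first description says that $D$ consists of the nodes of $C(a)$ whose two cycle edges have different values under $g$. We distinguish two cases.

*Sequences with $|D|>\alpha n$.* Fix $Z$ and regard the $\lambda_v$ as linear forms on $Z$. Choose a maximal independent subfamily of the forms with $v\notin D$. It has at most $d$ members. It also determines $D$, because $v\notin D$ holds exactly when $\lambda_v$ lies in its span. Thus at most $\Phi(d)$ sets $D$ occur with this $Z$.

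A fixed set of more than $\alpha n$ nodes meets more than $\alpha n/2$ edges of $M$. By (3), it lies on $C(a)$ with probability at most $2^{-\alpha n/2}$. This case therefore has probability at most

$$
\Lambda2^{-n/2000}.\tag{7}
$$

*Sequences with $|D|\le\alpha n$.* Let $I$ be the set of positions $i$ for which $m_i$ meets $D$. Then $|I|\le\alpha n$, and

$$
g_{f_{i-1}}=\gamma_i=g_{f_i}\qquad\text{for }i\notin I.\tag{8}
$$

Let $\theta$ be a median of $\gamma$, so that at most $\ell/2$ entries are larger and at most $\ell/2$ are smaller. Since $\gamma$ is balanced, at least $\ell/3$ entries differ from $\theta$. If at least $\ell/6$ entries are larger, put $S=\{i\mid\gamma_i>\theta\}$. Otherwise put $S=\{i\mid\gamma_i\ge\theta\}$. In both cases $S$ and its complement each have at least $\ell/6$ elements, and

$$
\gamma_i>\gamma_j\qquad\text{for }i\in S,\ j\notin S.\tag{9}
$$

If $\gamma_i\ne\gamma_{i+1}$, then $a_i'$ or $a_{i+1}$ belongs to $D$. Hence membership in $S$ changes at most $\alpha n$ times along $1,\dots,\ell$. It follows that at most $2\Phi(\alpha n)^2$ pairs $(I,S)$ occur.

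Fix a triple $(Z,I,S)$ that occurs, and let $\mathcal F$ be the set of sequences in the present case with this triple. List the positions outside $I$ in increasing order. Repeatedly remove two neighbours in the list, one in $S$ and one outside $S$, until one of the two kinds is exhausted. This produces

$$
k\ge\ell/6-\alpha n
$$

disjoint pairs of positions. The intervals spanned by any two of these pairs are disjoint or nested.

For such a pair $i<j$, the *swap* replaces the entries $(a_i,a_j)$ of a sequence by $(a_j',a_i')$. It exchanges two matching edges and reverses the direction in which each is traversed. The $k$ swaps are commuting involutions, and they partition the set of all sequences into orbits of size $2^k$. We claim that each orbit contains at most $\Phi(d)$ members of $\mathcal F$.

Fix an orbit and a sequence $b$ in it. For each of the $k$ pairs $i<j$ define the tight set

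$$
U_{ij}=\{b_i'\}\cup\bigcup_{i<p<j}\{b_p,b_p'\}.
$$

Since the pairs do not cross, the set of nodes at the positions strictly between $i$ and $j$ is the same throughout the orbit. Now let $a\in\mathcal F$ belong to the orbit. There are two possibilities for the pair $i<j$.

* The pair is not swapped in $a$, so $a_i=b_i$. Then $U_{ij}$ is the node set of the segment of $C(a)$ from $a_i'$ to $a_{j-1}'$. The cycle meets $\delta(U_{ij})$ in $m_i$ and $f_{j-1}$. By (8), $\rho_{U_{ij}}(g)=\gamma_j-\gamma_i$.
* The pair is swapped, so $a_j=b_i'$. Then $U_{ij}$ is the node set of the segment from $a_{i+1}$ to $a_j$. The cycle meets $\delta(U_{ij})$ in $f_i$ and $m_j$. By (8), $\rho_{U_{ij}}(g)=\gamma_i-\gamma_j$.

In both cases $\rho_{U_{ij}}(\chi^{C(a)})=0$, so Observation 2.2 gives $\rho_{U_{ij}}(g)=\lambda_{U_{ij}}^Tz$. By (9), the difference $\gamma_j-\gamma_i$ is nonzero and has the same sign for all members of $\mathcal F$. Hence $\lambda_{U_{ij}}^Tz$ is nonzero, and its sign determines whether the pair is swapped.

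Different members of $\mathcal F$ in the orbit therefore have their vectors $z$ in different open cells of the arrangement of the $k$ hyperplanes $\lambda_{U_{ij}}^Tz=0$ in $Z$. This proves the claim, and it gives $\Pr[a\in\mathcal F]\le\Phi(d)2^{-k}$.

We sum over all triples and use $h(\alpha)<0.0115$ and $\ell\ge n/4-1/2$. The second case has probability at most

$$
2\Lambda\,2^{0.023n}\,2^{-n/24+1/12+0.001n}\le3\Lambda2^{-n/2000}.\tag{10}
$$

Adding (6), (7) and (10) completes the proof. ∎

## 3. Testing optimality with flows and dynamic programs

We now apply Proposition 2.4, first to the programs described in the introduction.

**Theorem 3.1.** *Let $\varepsilon=10^{-5}$, let $n$ be even and sufficiently large, and let $M$ be a perfect matching of $K_n$. Every optimality test (2) for $M$ with $A$ of flow type and at most $\varepsilon n$ side constraints has size at least $2^{\varepsilon n}$.*

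*Proof.* Let $N$ be the size and $r$ the number of side constraints. Boundedness of (2) depends only on the recession cone of its feasible region. Variables with a finite upper bound vanish on this cone. After deleting them, the cone has the form $L$ of Section 2, and $A$ is still of flow type.

The program is bounded exactly when $c$ lies in the polar of $\Pi L$. The matching is optimal exactly when $c$ lies in the polar of the cone of feasible directions of $P(K_n)$ at $\chi^M$. These two polyhedral cones have the same polar and are therefore equal. After reversing the signs of the rows of $\Pi$ indexed by $M$, we have $\Pi L=K$. Every sequence is then represented, so Observation 2.1 and Proposition 2.4 give

$$
45\,N^4\,\Phi(r+2)\ge2^{n/2000}.
$$

For large $n$ we have $r+2\le2\varepsilon n$, and $h(2\varepsilon)<0.00035$. Thus $45N^4\ge2^{0.00015n}$, which implies the theorem. ∎

The theorem also applies to some problems whose own descriptions have exponentially many constraints. We use the classical negative cycle criterion (see [13, Chapters 12, 17 and 41] and [6, Section 5]). Consider an instance of minimum cost flow, bipartite perfect matching, common bases of two matroids, or submodular flow. Let $p$ be its total number of nodes and arcs, or of ground set elements. For every feasible solution $q$ there is an auxiliary digraph with $O(p^2)$ nodes and arcs that does not depend on the objective. Its arc lengths are linear in the objective, and $q$ is optimal exactly when no directed cycle has negative length.

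**Corollary 3.2.** *Fix such an instance and a feasible solution $q$. Suppose that there is a linear map $\varphi$ such that, for every $c\in\mathbb R^E$, the matching $M$ is optimal in $K_n$ for $c$ exactly when $q$ is optimal for $\varphi(c)$. Then $p=2^{\Omega(n)}$.*

*Proof.* Maximizing the negated length over the nonnegative circulations of the auxiliary digraph is an optimality test for $M$. It is of flow type, has size $O(p^2)$ and has no side constraints. ∎

Proposition 2.4 does not require every sequence to be represented. This allows us to treat the following problem, which is usually solved through matchings [13, Chapter 29].

**Problem 1.** Given nodes $s,t$ of $K_n$ and real lengths $w$ on the edges of $K_n-st$ such that no cycle has negative length, compute the length of a shortest simple path from $s$ to $t$.

A *pure dynamic program* is a fixed list of steps, the last of which gives the output. Each step computes a real linear form of $w$, the minimum of two earlier values, or a linear combination of two earlier values with fixed nonnegative coefficients. The recursions of Bellman–Ford and Floyd–Warshall are of this kind, and they solve the directed analogue of Problem 1 in $O(n^3)$ steps. Hertrich and Loho [8] bound the size of such programs, viewed as neural networks, by extension complexity. Here the underlying cone of cycles has a compact formulation [2].

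**Corollary 3.3.** *For even $n$, every pure dynamic program that solves Problem 1 has $2^{\Omega(n)}$ steps.*

*Proof.* Let the program have $p$ steps and output $F(w)$. By induction on the steps, $F(w)=\min_{x\in X}w^Tx$ for a finite set $X$. Let $\Gamma\subseteq\mathbb R^E$ be the cone generated by the vectors $(x,1)$ with $x\in X$, where the last coordinate belongs to the edge $st$. A vector $(w,w_{st})$ is nonnegative on $\Gamma$ exactly when $F(w)+w_{st}\ge0$.

Introduce a variable $\tau_i$ for each step $i$. According to the kind of the step, impose

$$
\tau_i\le\psi(w),\qquad\text{or}\qquad\tau_i\le\tau_j\text{ and }\tau_i\le\tau_k,\qquad\text{or}\qquad\tau_i\le\xi\tau_j+\eta\tau_k ,
$$

where $\psi$ is the linear form of the step, $j,k<i$ are its arguments and $\xi,\eta\ge0$ are its coefficients. The computed values form the componentwise largest solution of this system. After adding $-\tau_p\le w_{st}$, the system is therefore solvable exactly when $F(w)+w_{st}\ge0$.

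Write the system as $A^T\tau\le\Pi^T(w,w_{st})$. The matrix $A$ has $p$ rows and at most $2p+1$ columns, each with at most one positive entry. By Farkas' lemma, $\Gamma=\Pi L$ for $L=\{y\ge0\mid Ay=0\}$.

Let $\Gamma_0$ be the cone generated by all cycles of $K_n$. If $(w,w_{st})$ is nonnegative on $\Gamma_0$, then $F(w)+w_{st}$ is the length of a cycle and hence nonnegative. So $\Gamma\subseteq\Gamma_0$.

Next let $C$ be a cycle through $st$. Give the edges of $C$ length $0$ and all other edges length $1$. Then $F(w)+w_{st}=0$, so some generator $(x,1)$ has length zero. This generator belongs to $\Gamma_0$, is supported in $C$ and has value $1$ on $st$. It therefore equals $\chi^C$.

Finally, choose $M$ with $st\in M$. Then $\Pi L\subseteq\Gamma_0\subseteq K^+$, and every sequence whose cycle contains $st$ is represented. These sequences form a fraction $2\ell/n\ge1/3$ of all sequences. Proposition 2.4 with $\kappa=r=0$ gives $135(2p+1)^4\ge2^{n/2000}$. ∎

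## Concluding remarks

### T-joins and negative cycles

For $T=V$, the cone of the active constraints of the $T$-join polyhedron at $\chi^M$ has $K$ as a face, after the change of coordinates of Section 2. The preimage of this face in $L$ is obtained by setting variables to zero, which preserves flow type. So Theorem 3.1 also holds for testing whether $\chi^M$ is optimal over this polyhedron.

Similarly, suppose that a fixed digraph has arc lengths that are linear in $w\in\mathbb R^E$, and that it has a negative cycle exactly when $K_n$ has one under $w$. Its circulation cone then projects onto $\Gamma_0$. By Proposition 2.4, the digraph has $2^{\Omega(n)}$ arcs.

### A stronger bound?

We have not optimized the constants, but the order of the exponent is best possible. Following Held and Karp [7], take a hub and a node for every triple consisting of a subset of $M$, a first node and a last node. An arc from the hub starts an alternating path with one matching edge. Further arcs extend the path by a non-matching edge and an unused matching edge. Once the path has at least two matching edges, an arc back to the hub closes it. Let $\Pi$ map each arc to the edges it adds. The directed cycles then map onto the alternating cycles, so we obtain an optimality test with $O(n^32^{n/2})$ arcs and no side constraints.

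Some limit on the side constraints is also necessary. The formulation of [4] can be written as a network with $O(n^3)$ arcs and $O(n^2)$ side constraints. For each $e\notin M$ take a directed cycle with $n/2$ links, one for each $m\in M$, where every link consists of two parallel arcs. In a circulation, the flows $y_e^{m+}$ and $y_e^{m-}$ on these two arcs have a sum $x_e$ that does not depend on $m$. Their difference is an arbitrary number in $[-x_e,x_e]$. Add a loop carrying $x_m$ for each $m\in M$, and fix an orientation of the edges.

The side constraints are the equations $\rho_v(x)=0$ and, for each $m$, the conservation equations stating that $y^{m+}-y^{m-}$ sends $x_m$ units between the ends of $m$ when the other matching edges are contracted. By the max-flow min-cut theorem, the projection onto $x$ is $K$.

### Open problems

The least number of side constraints in a compact test of flow type thus lies between $\Omega(n)$ and $O(n^2)$. We do not know its order.

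We also do not know whether a compact test can have a totally unimodular matrix. Proposition 2.4 with $r=0$ shows that the full equation matrix of any compact test has excess $\Omega(n/\log n)$. Our proof gives no bound for totally unimodular matrices of large excess. The first case to settle is that of tests which optimize over the directed cuts of a network.
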